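# Group Polyhedra and New Facets of the Asymmetric Assignment and Traveling Salesman Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's odd closed alternating trail inequalities, and the source-destination inequalities that generalize them, rest on a parity argument. We replace parity by an arbitrary finite abelian group. Every facet with positive coefficients of Gomory's master polyhedron on a group of order $k$ yields, in closed form, a common facet of the asymmetric assignment and traveling salesman polytopes on any $n\ge 464\sqrt k$ nodes. The proof uses a necessary and sufficient facet criterion, which holds for node labelings that have two sources and two sinks for each nonzero label, and two isolated nodes. For every $k$ we also obtain facets of Chvátal rank one whose multipliers need a common denominator of at least $k$. This denominator can be exponential in $n$.

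**Key words:** asymmetric assignment problem, traveling salesman polytope, group polyhedra, mod-$k$ cuts.

## 1. Introduction

Let $G=(N,A)$ be the complete loopless digraph on $n$ nodes. Write $x(B)=\sum_{(i,j)\in B}x_{ij}$, and let $A(S)$ be the set of arcs with both ends in $S$. The *tours* of $G$ are the 0-1 solutions of

$$\sum_{j\ne v}x_{vj}=\sum_{i\ne v}x_{iv}=1\qquad (v\in N),\tag{1}$$

$$x(A(S))\le |S|-1\qquad(S\subsetneq N,\ |S|\ge2).\tag{2}$$

The *asymmetric assignments* are the 0-1 solutions of (1) and

$$x_{ij}+x_{ji}\le1\qquad(i\neq j).\tag{3}$$

Let $P^*$ and $P$ be the convex hulls of these two sets. Both have the solution set of (1) as their affine hull (see Grötschel and Padberg [1985]). The monotone polytopes $\tilde P^*$ and $\tilde P$ are obtained by also allowing all subsets of tours and of asymmetric assignments, respectively.

Balas [1987, 1989] derived common facets of $P$ and $P^*$ from odd closed alternating trails (odd CATs). Balas and Fischetti [1993] extended the resulting facets of $P^*$ to the source-destination (SD) inequalities.

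We show that the odd CAT inequalities belong to the case $\mathbb Z_2$ of a construction that gives facets for every finite abelian group. The master polyhedron of $\mathbb Z_2$ has a single facet. For any group of order $k$, *every* facet of the master polyhedron with positive coefficients gives a facet of all four polytopes once $n\ge464\sqrt k$ (Theorem 4.2 and Corollary 4.3). Among these are mod-$k$ cuts that cannot be derived with a smaller modulus. For $k=2^r$, such facets exist as soon as $n\ge116r+3$ (Theorem 4.4).

Section 2 defines the inequalities and studies a relaxation of tours, called covers. Section 3 uses facets of group polyhedra to construct enough tight covers. Section 4 proves the facet criterion and the main results. Section 5 compares them with earlier work.

## 2. Labelings and Their Covers

Let $\Gamma$ be a finite abelian group. A *labeling* gives each node $v$ an *entry label* $a(v)\in\Gamma$ and an *exit label* $b(v)\in\Gamma$. It also specifies a family of disjoint two-node sets, called *teeth*. Let $C$ be the set of labels used.

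A pair of nodes $(i,j)$ has *type* $(b(i),a(j))$ and *value* $a(j)-b(i)$. It *touches* the labels $b(i)$ and $a(j)$. We require that the two arcs of each tooth $t$ have the same nonzero value $\lambda_t$, and that

$$g_0:=\sum_{v\in N}(a(v)-b(v))-\sum_t\lambda_t\ne0.\tag{4}$$

An arc is *proper* if it does not lie inside a tooth, and a node is *free* if it lies in no tooth. A free node is *isolated* if its labels $(a,b)$ are $(0,0)$. For $c\neq0$, a free node is a *$c$-source* if its labels are $(0,c)$, and a *$c$-sink* if they are $(c,0)$.

The labeling is *anchored* if it has two isolated nodes $z,z'$ and, for each $c\in C\setminus\{0\}$, two $c$-sources $s_c,s'_c$ and two $c$-sinks $d_c,d'_c$.

A *gauge* is a function $\pi:\Gamma\to\mathbb R$ with
$$\pi(0)=0,\qquad \pi(g_0)=1,\qquad \pi(g)>0\ \ (g\ne0),\qquad \pi(g+h)\le\pi(g)+\pi(h).$$
A labeling and a gauge define the inequality

$$\varphi(x):=\sum_{(i,j)\text{ proper}}\pi\big(a(j)-b(i)\big)x_{ij}+\sum_{t=\{i,j\}}\pi(-\lambda_t)(1-x_{ij}-x_{ji})\ \ge\ 1.\tag{5}$$

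Let $\gamma_{ij}$ be the coefficient of $x_{ij}$ in $\varphi$. Given (1), inequality (5) is equivalent to

$$\beta x\le\beta_0,\tag{6}$$

where
$$\beta_{ij}=\pi(-b(i))+\pi(a(j))-\gamma_{ij}\ge0,\qquad 
\beta_0=\sum_v\big(\pi(a(v))+\pi(-b(v))\big)+\sum_t\pi(-\lambda_t)-1 .$$

In each tooth, choose either one arc or none. The tooth is then called *oriented* or *open*, respectively. The *blocks* are the oriented teeth, viewed as paths, and all remaining single nodes. A block has the entry label of its first node and the exit label of its last node.

A *cover* is such a choice together with a permutation of the blocks. Its *links* go from the last node of each block to the first node of the next block. We allow improper links, that is, loops and links inside a tooth.

The *defects* of a cover are its links of nonzero value and its open teeth. An open tooth $t$ is given the value $-\lambda_t$. The *cost* of a cover is the sum of $\pi$ over the values of its defects, and the cover is *tight* if its cost is 1. An asymmetric assignment $x$ is a cover with only proper links, and its cost is $\varphi(x)$.

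**Proposition 2.1.** *Every cover has cost at least 1. Inequality (5) is valid for $P$, and (6) is valid for $\tilde P$.*

*Proof.* The values of the links and of the chosen tooth arcs sum to $\sum_v(a(v)-b(v))$. By (4), the values of the defects sum to $g_0$. Subadditivity gives the bound on the cost, and hence (5).

A subset of an asymmetric assignment extends to that assignment, and $\beta\ge0$. This gives (6). ∎

Two arcs *conflict* if they share a tail, share a head, or are opposite. An *odd CAT* is an arc set $T$ that induces a chordless cycle of odd length at least 5 in the conflict graph. Let $Q$ be the set of arcs going from a common tail of two arcs of $T$ to a common head of two arcs of $T$. Balas's inequality is $x(T\cup Q)\le(|T|-1)/2$.

**Proposition 2.2.** *Every odd CAT inequality, multiplied by 2, has the form (6) with $\Gamma=\mathbb Z_2$.*

*Proof.* Put $b(v)=1$ at the common tails and $a(v)=1$ at the common heads, and let all other labels be 0. The teeth are the 2-cycles of $T$. They are disjoint, since two that met would induce a 4-cycle of conflicts.

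Each arc $(i,j)\in T$ has exactly two conflicts in $T$. So exactly one of $b(i),a(j)$ is 1 if the arc lies in a tooth, and both are 1 otherwise. The $|T|$ conflicts correspond to the teeth and to the labels equal to 1. Hence $g_0=1$ and $\beta_0=|T|-1$. Finally, $\beta$ equals 2 on $T\cup Q$ and 0 elsewhere. ∎

**Proposition 2.3.** *A tight cover has the following properties.*

(a) *No link joins the two nodes of an open tooth. Hence the cover is a tour if it is a single cycle with at least two blocks.*

(b) *If two links $(p,q),(p',q')$ touch a common label, exchanging them for $(p,q'),(p',q)$ gives a tight cover.*

(c) *Any open tooth can be given either orientation in another tight cover, without changing the choices made in the other teeth.*

*Proof.* (a) Turning such a link into the chosen arc of the tooth would lower the cost, contrary to Proposition 2.1. Any other improper link closes a cycle with one block.

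In (b) and (c) it suffices to show that the cost does not increase.

(b) If $b(p)=b(p')$ or $a(q)=a(q')$, the two types are unchanged. If $b(p)=a(q')$ or $b(p')=a(q)$, one new value is 0 and the other is the sum of the old values.

(c) To orient an open tooth $t$ as $(i,j)$, replace the links $(p,j)$ and $(i,q)$ by $(p,q)$. These two links are distinct by (a). The new value is the sum of their values and $-\lambda_t$. ∎

An exchange between links on different cycles merges those cycles. This lets us pass from covers to tours.

**Proposition 2.4.** *Let the labeling be anchored.*

(a) *For every tight cover there is a tight tour with the same tooth arcs and the same number of links of each type.*

(b) *Let $\ell$ be a proper link of a tight cover. Let $W$ be a possibly empty set of isolated nodes, or a pair $\{s_c,d_c\}$. Suppose that $\ell$ has no end in $W$ and, in the second case, that its ends are not $s'_c$ and $d'_c$. Then $\ell$ lies in a tight tour on $N\setminus W$.*

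*Proof.* (a) As long as possible, merge cycles by exchanging two links whose types agree in the first entry or in the second. At the end, all blocks with a given exit label lie on one cycle, and so do all blocks with entry label 0. For each $c\in C$, some free node has labels $(0,c)$. Hence only one cycle remains.

(b) Deleting $W$ does not change $g_0$, so Propositions 2.1 and 2.3 apply on $N\setminus W$. A block with both labels 0 can be removed, and its predecessor linked to its successor, without increasing the cost. If it forms a cycle by itself, we simply delete that cycle. This removes isolated nodes.

For $W=\{s_c,d_c\}$, first create the link $(s_c,d_c)$, if necessary, by exchanging the link leaving $s_c$ with the link entering $d_c$. Then remove the path $s_c,d_c$ in the same way. We obtain a tight cover of $N\setminus W$ containing $\ell$.

Now merge cycles by Proposition 2.3(b) as long as possible, never exchanging $\ell$. At the end, for each label $c$, all links other than $\ell$ that touch $c$ lie on one cycle. For each $c\ne0$, some remaining $c$-source or $c$-sink is not an end of $\ell$, and its links touch both $c$ and 0. So all links other than $\ell$ lie on one cycle. Since $\ell$ is proper, its cycle contains another link. Thus there is only one cycle, and Proposition 2.3(a) applies. ∎

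## 3. Tight Covers from Facets of Group Polyhedra

Call $\alpha\in\mathbb R^A$ *uniform* if its value on a proper arc depends only on the type of the arc. In all labelings considered below, every type is the type of some proper arc. A uniform vector therefore gives a weight to every cover: add the weights of the chosen tooth arcs and of the types of the links.

We shall see that, for anchored labelings, the following two conditions characterize facets.

**(I)** Every proper arc is a link of a tight cover.

**(II)** Every uniform vector whose weight is constant on the tight covers is a linear combination of $\gamma$ and the rows of (1).

Let $M=(C-C)\setminus\{0\}$. For each $g\in M$, fix one *standard* type $(c,c')$ with $c'-c=g$. The *count vector* $y\in\mathbb Z^M$ of a cover records the number of its defects of each value.

Let $e_c$ be the unit vectors of $\mathbb R^C$. The *flip vector* of a tooth $\{i,j\}$ is, up to sign,
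$$f_{ij}=e_{a(j)}+e_{b(j)}-e_{a(i)}-e_{b(i)}.$$
Two teeth are *alike* if some bijection between them preserves both labels.

**Proposition 3.1.** *Condition (II) holds if (I) and the following conditions hold.*

(a) *Nonzero flip vectors of pairwise unlike teeth are linearly independent.*

(b) *The count vectors of the tight covers whose defects are all standard links span $\mathbb R^M$.*

(c) *Every tooth, and every nonstandard type of nonzero value, occurs as a defect of a tight cover whose other defects are standard links.*

*Proof.* Let $\alpha$ be uniform and constant on the tight covers. By subtracting a function of $b(i)$ from $\alpha_{ij}$, we may assume that each type $(c,c)$ has weight 0.

Suppose a tooth has $f_{ij}=0$. Since $a(j)\ne b(i)$, its two nodes have the same labels. By Proposition 2.3(c), some tight cover orients it. Interchanging $i$ and $j$ in that cover shows that $\alpha_{ij}=\alpha_{ji}$.

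Next let $\{i,j\}$ and $\{i',j'\}$ be distinct teeth that are alike, with $i$ corresponding to $i'$. In a tight cover containing the link $(j,j')$, the first tooth is open or oriented $(i,j)$, and the second is open or oriented $(j',i')$. By Proposition 2.3(c), some tight cover has both of these orientations. Interchanging the two teeth gives
$$\alpha_{ij}-\alpha_{ji}=\alpha_{i'j'}-\alpha_{j'i'}.$$

By (a), there is therefore $p\in\mathbb R^C$ with $pf_{ij}=\alpha_{ij}-\alpha_{ji}$ for all teeth. Subtract $p_{a(j)}-p_{b(i)}$ from every $\alpha_{ij}$. Now the two arcs of each tooth $t$ have a common weight $-w_t$. Give the open tooth $t$ the weight $w_t$. Up to an additive constant, the weight of a cover is then the total weight of its defects. Let $\mu$ be this total for tight covers.

Every tight count vector satisfies $\pi y=1$. By (b), the standard type of value $g$ therefore has weight $\mu\pi(g)$. By (c), so does every defect of value $g$. Thus the modified $\alpha$ equals $\mu\gamma$. ∎

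We next construct labelings for a given $\Gamma$ and $g_0\ne0$. Let $0\in C\subseteq\Gamma$ and $g_0\in C-C$. The lattice
$$\Lambda=\Big\{w\in\mathbb Z^C:\ \sum_c w_c=0,\ \ \sum_c w_c\,c=0\text{ in }\Gamma\Big\}$$
has rank $|C|-1$. A *frame* is such a set $C$ together with a basis of $\Lambda$ whose members have the form $f=e_p+e_q-e_r-e_s$. For such a vector, $p-s=r-q$, and this element is nonzero because $f\ne0$.

For $n\ge116(|C|-1)+3$, the *labeling of the frame* consists of:

- for each basis vector $f$, 36 teeth $\{i,j\}$, where $i$ has labels $(r,s)$ and $j$ has labels $(p,q)$;
- for each $f$, 18 free nodes with labels $(q,r)$ and 18 with labels $(s,p)$;
- four $c$-sources and four $c$-sinks for each $c\in C\setminus\{0\}$;
- one free node $v_0$ with labels in $C$ and $a(v_0)-b(v_0)=g_0$;
- isolated nodes, at least two, to bring the total to $n$.

This labeling is anchored, satisfies (4) with the given $g_0$, and satisfies condition (a) of Proposition 3.1.

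Consider a list of types $(c_l,c'_l)$ whose values sum to $g_0$, and put
$$w=\sum_l(e_{c'_l}-e_{c_l})-(e_{a(v_0)}-e_{b(v_0)})=\sum_f m_f f\in\Lambda.$$
Call the list *small* if it meets three requirements:

- $|m_f|\le16$ for all $f$;
- it has at most $4|C|-2$ members;
- no nonzero label occurs more than four times as a first entry, or more than four times as a second entry.

**Proposition 3.2.** *For every small list, the labeling of the frame has a cover whose links are those of the listed types together with links of value 0, and which has no open tooth. Moreover, either of the following can be arranged.*

(a) *The first listed link is any prescribed proper arc of its type.*

(b) *If the first type is $(a(j),b(i))$ for a tooth $\{i,j\}$, that link is omitted and this tooth is open instead.*

*Proof.* Among the teeth of $f$, orient $18+m_f$ as $(j,i)$ and $18-m_f$ as $(i,j)$. When $m_f=0$, these blocks cancel the 36 free nodes of $f$ in the sum below. Each reversal from $(i,j)$ to $(j,i)$ adds $f$ to that sum. Hence

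$$\sum_{\text{blocks}}(e_{\text{entry}}-e_{\text{exit}})=\sum_fm_ff+e_{a(v_0)}-e_{b(v_0)}=\sum_l(e_{c'_l}-e_{c_l}).\tag{7}$$

There are enough sources, sinks and isolated nodes to choose the listed links with distinct tails and distinct heads. By (7), each label then has equally many unused block exits and unused block entries. Match these by links of value 0.

Since $18\pm m_f\ge2$, the orientations of any two teeth can be prescribed. So we can make the tail of a given proper arc the last node of a block, make its head the first node of a block, and choose this link first. This proves (a).

For (b), orient the given tooth as $(i,j)$ and then open it. This adds $e_{a(j)}-e_{b(i)}$ to (7), which cancels the first term on the right. Now choose the remaining links as before. ∎

**Proposition 3.3.** *Every abelian group $\Gamma$ of order $k\ge2$ has a frame with $C-C=\Gamma$ and $|C|<4\sqrt k$, with the following property. If $w\in\Lambda$ is a sum of $\nu$ vectors of the form $e_c-e_{c'}$, then its coordinates in the basis have absolute value at most $4\nu$.*

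*Proof.* Write $\Gamma$ as a product of cyclic groups of orders $k_l\ge2$ with generators $\varepsilon_l$. Choose $h$ so that $u:=k_1\cdots k_{h-1}<\sqrt k\le uk_h$. Put $m=\lceil\sqrt k/u\rceil$ and $m'=\lceil k_h/m\rceil$, so that $2\le m\le k_h$.

We form two families of *digits* $\eta\in\Gamma$, each digit with a *range* $n_\eta$.

- The first family has $\varepsilon_l$ with range $k_l$ for $l<h$, and $\varepsilon_h$ with range $m$.
- The second has $\varepsilon_l$ with range $k_l$ for $l>h$ and, if $m<k_h$, also $m\varepsilon_h$ with range $m'$.

Let $C_1$ and $C_2$ be the sets of sums $\sum x_\eta\eta$, with $0\le x_\eta<n_\eta$, over the two families. These representations are unique, $C_1\cap C_2=\{0\}$, and $C_2-C_1=\Gamma$. Also
$$|C_1|=um<2\sqrt k,\qquad |C_2|\le \frac{k}{um}+\frac{k}{uk_h}\le2\sqrt k .$$
Put $C=C_1\cup C_2$. It contains $n_\eta\eta$ for every digit $\eta$, because $0\le mm'-k_h<m$.

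Write $[c]=e_c-e_0$. For each nonzero $c\in C$ that is not a digit, choose a digit $\eta$ occurring in $c$ and put
$$f_c=[c]-[c-\eta]-[\eta].$$
For each digit $\eta$, put
$$f'_\eta=[(n_\eta-1)\eta]+[\eta]-[n_\eta\eta].$$
These $|C|-1$ vectors lie in $\Lambda$ and have the required form. It suffices to show that they generate $\Lambda$ with the stated bound.

By induction, $[c]$ equals $\sum x_\eta[\eta]$ plus a sum of distinct vectors $f_{c'}$. Hence
$$w=\sum_\eta X_\eta[\eta]+\sum_c Y_cf_c$$
for integers with $|X_\eta|\le\nu(n_\eta-1)$ and $|Y_c|\le\nu$, and $\sum X_\eta\eta=0$ in $\Gamma$.

If $\eta$ is the only digit in its cyclic factor, put $\tau_\eta=X_\eta/n_\eta$. This is an integer of absolute value at most $\nu$.

If the $h$-th factor has two digits $\eta=\varepsilon_h$ and $\eta'=m\varepsilon_h$, define the integers
$$\tau_{\eta'}=(X_\eta+mX_{\eta'})/k_h,\qquad \tau_\eta=m'\tau_{\eta'}-X_{\eta'} .$$
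Every element of $C$ has $0\le x_\eta+mx_{\eta'}<k_h$, so $|\tau_{\eta'}|\le\nu$. Since $m\tau_\eta=X_\eta+(mm'-k_h)\tau_{\eta'}$, we also have $|\tau_\eta|\le2\nu$.

Expand each $f'_\eta$ in the same way as $w$. In $w-\sum\tau_\eta f'_\eta$ all terms $[\eta]$ cancel, which leaves an integer combination of the $f_c$. A given $f_c$ occurs only in expansions of digits from a single cyclic factor, each time with coefficient $\pm1$. Its final coefficient is therefore at most $\nu+2\nu+\nu$ in absolute value. ∎

The *master polyhedron* $P(\Gamma,g_0)$ is the convex hull of the nonnegative integer vectors $(y_g)_{g\ne0}$ with $\sum y_g\,g=g_0$. Gomory [1969] proved that, for $g_0\neq 0$, its facets other than nonnegativity constraints are the inequalities $\pi y\ge1$ in which $\pi$ is a vertex of the polytope

$$\pi\ge0,\quad\pi(0)=0,\quad\pi(g)+\pi(g_0-g)=1,\quad\pi(g+h)\le\pi(g)+\pi(h)\qquad(g,h\in\Gamma).\tag{8}$$

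Call such a facet *positive* if $\pi(g)>0$ for all $g\ne0$. A positive facet is a gauge. One example is

$$\Gamma=\mathbb Z_k,\qquad g_0=k-1,\qquad\pi(g)=\frac g{k-1}\quad(0\le g<k).\tag{9}$$

Indeed, this $\pi$ is subadditive. For $g=1,\dots,k-1$, the solutions consisting of $g$ and $k-1-g$ further ones are tight and linearly independent.

**Theorem 3.4.** *Conditions (I) and (II) hold in each of the following cases.*

(a) *The labeling is that of the frame in Proposition 3.3, and $\pi$ is any positive facet of $P(\Gamma,g_0)$.*

(b) *The gauge is (9) with $k=2^r$, and the labeling is that of a suitable frame with $|C|=r+1$.*

*Proof.* We check (I) and conditions (b) and (c) of Proposition 3.1.

(a) By Proposition 3.3, every list of at most three types with total value $g_0$ is small. Take any type, of value $g$ say, and append the standard type of value $g_0-g$ unless $g=g_0$. By (8), the covers that Proposition 3.2 gives for this list are tight. This proves (I) and condition (c).

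For condition (b), let $\psi$ be orthogonal to all the count vectors in question, and put $\psi(0)=0$. The lists just used give $\psi(g)+\psi(g_0-g)=0$. If $\pi(g)+\pi(h)=\pi(g+h)$, then the values $g,h,g_0-g-h$, with zeros omitted, also give a tight cover. Hence $\psi(g)+\psi(h)=\psi(g+h)$ in this case. Thus $\pi\pm\epsilon\psi$ satisfies (8) for small $\epsilon>0$. Since $\pi$ is a vertex, $\psi=0$.

(b) Take $C=\{0,1,2,4,\dots,2^{r-1}\}$ and $f_l=2e_{2^l}-e_{2^{l+1}}-e_0$ for $0\le l<r$, with subscripts read modulo $k$. Every $w\in\Lambda$ equals $\sum m_lf_l$, where
$$m_l=2^{-l-1}\sum_{h\le l}2^hw_{2^h}.$$
These numbers are integers, so we have a frame. Moreover $|m_l|\le\max_{c\ne0}|w_c|$.

Let $(0,2^l)$ be the standard type of value $2^l$. Start a list with one arbitrary type, or with two copies of $(0,2^l)$ where $l\le r-2$. If its value so far is $g\in\{0,\dots,k-1\}$, append the standard types given by the binary expansion of $k-1-g$. All these lists are small and give tight covers. The lists of the first kind prove (I) and condition (c).

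Let $\psi$ be orthogonal to the count vectors of those lists whose defects are all standard. The list that starts with a type of value 0 gives $\sum_l\psi(2^l)=0$. The lists of the second kind then give $2\psi(2^l)=\psi(2^{l+1})$. So $\psi$ vanishes on the powers of 2, and the lists of the first kind give $\psi=0$. ∎

**Remark 3.5.** *The labeling of an odd CAT satisfies (I) and (II) if each of 0 and 1 is the entry label of two free nodes and the exit label of two free nodes. In particular, this holds if the labeling is anchored.*

*Proof.* Call a tooth *mixed* if its nodes have labels $(0,0)$ and $(1,1)$. The mixed teeth are alike, and all other teeth have flip vector 0.

Orient the other teeth, and count the arcs of $T$ outside teeth by their tails and by their heads. This shows that, apart from the mixed teeth, blocks with labels $(0,1)$ and $(1,0)$ are equally numerous. Since $g_0=1$, the number of mixed teeth is odd.

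Now match exits to entries as in Proposition 3.2. If the mixed teeth are oriented with a majority of one in the appropriate direction, the only defect can be a link of either type of value 1, or any given non-mixed tooth. If one mixed tooth is open and the others are divided evenly, that tooth can be the only defect.

A prescribed link of value 1 forces at most two mixed teeth into the majority direction. A prescribed link of value 0 forces at most one into each direction. Both demands can be met. So (I) holds, and Proposition 3.1 applies. ∎

## 4. Facets of the Polytopes $P$ and $P^*$

**Theorem 4.1.** *For an anchored labeling and a gauge $\pi$, the following statements are equivalent.*

(a) *Inequality (5) defines a facet of $P^*$.*

(b) *Inequality (5) defines a facet of $P$.*

(c) *Conditions (I) and (II) hold.*

*Proof.* For $c\in C\setminus\{0\}$, let $\xi_c\in\mathbb Z^A$ equal $1$ on $(s_c,z')$ and $(z,d_c)$, equal $-1$ on $(s_c,d_c)$ and $(z,z')$, and equal 0 elsewhere. It is orthogonal to the rows of (1), and

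$$\gamma\xi_c=\pi(c)+\pi(-c)>0.\tag{10}$$

So (5) is not an implicit equation of either polytope. Since $P^*\subseteq P$ and their dimensions agree, (a) implies (b).

Assume (b). A vector that is constant on the tight asymmetric assignments is a combination of $\gamma$ and the rows of (1). This gives (II).

Suppose a proper arc $\ell$ lies in no tight cover. Then its unit vector is such a combination, and the coefficient of $\gamma$ is nonzero because $x_\ell$ is not constant on $P$. By (10), $\ell$ lies in the support of $\xi_c$. The same holds for the analogous vector built from $s'_c,d'_c$ with $z$ and $z'$ interchanged. The two supports are disjoint, a contradiction. So (I) holds.

Now assume (c). Tight tours exist by (I) and Proposition 2.4. Let $\alpha x$ be constant on them. We show that adding rows of (1) makes $\alpha$ uniform. By Proposition 2.4(a), it is then constant on all tight covers, and (II) yields (a).

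*Step 1: arcs touching 0.* For a proper arc $\ell=(i,j)$ that touches 0 and avoids $z$, put
$$\delta(\ell)=\alpha_{iz}+\alpha_{zj}-\alpha_{ij}.$$
Inserting $z$ into $\ell$ preserves the cost. Hence $\delta$ takes the same value on any two such arcs of a tight tour on $N\setminus\{z\}$.

Fix $c\in C\setminus\{0\}$, and suppose first that $\ell$ also avoids $z'$. By (I) and Proposition 2.4(b), $\ell$ lies in a tight tour on $N\setminus\{z,z'\}$. Insert $z'$ after a node $d\in\{d_c,d'_c\}$ that is not the tail of $\ell$. This shows that $\delta(\ell)=\delta(d,z')$. For $\ell=(s_c,s'_c)$ both choices of $d$ are allowed. So $\delta$ has a single value on all these arcs.

If $z'$ is an end of $\ell$, take a tight tour on $N\setminus\{z\}$ containing $\ell$. One of the links leaving $d_c$ and $d'_c$ avoids $z'$, so $\delta(\ell)$ has that same value.

Add a constant to the arcs leaving $z$ so that $\delta=0$. Then use the rows of (1) at the other nodes to make $\alpha_{iz}=0$ whenever $b(i)=0$, and $\alpha_{zj}=0$ whenever $a(j)=0$. These additions do not affect $\delta$. With the convention $\alpha_{zz}=0$, every proper arc now satisfies

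$$\alpha_{ij}=\alpha_{zj}\ \text{ if }b(i)=0,\qquad \alpha_{ij}=\alpha_{iz}\ \text{ if }a(j)=0.\tag{11}$$

*Step 2: arcs touching $c\neq0$.* Write $s=s_c$ and $d=d_c$. Add outdegree rows to make $\alpha_{id}=0$ whenever $b(i)=c$. Then add indegree rows to make $\alpha_{sj}=0$ whenever $a(j)=c$. This preserves (11) and the normalizations for the other labels.

Call the arcs $(s'_c,d'_c)$, one for each nonzero label, *exceptional*. Let $(i,j)$ be a proper, nonexceptional arc that touches $c$ and avoids $s$ and $d$. By (I) and Proposition 2.4(b), it lies in a tight tour on $N\setminus\{s,d\}$. Let $(z,q)$ be the link leaving $z$ in that tour.

Inserting the path $d,s$ into $(i,j)$ gives a tight tour on $N$. So does inserting the path $s,d$ into $(z,q)$. Therefore
$$\alpha_{id}+\alpha_{ds}+\alpha_{sj}-\alpha_{ij}=\alpha_{zs}+\alpha_{sd}+\alpha_{dq}-\alpha_{zq}.$$
By (11) and the normalizations, both $\alpha_{ds}$ and the right side vanish. Hence proper nonexceptional arcs satisfy

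$$\alpha_{ij}=\alpha_{s_cj}\ \text{ if }b(i)=c,\ j\ne s_c;\qquad \alpha_{ij}=\alpha_{id_c}\ \text{ if }a(j)=c,\ i\ne d_c.\tag{12}$$

The cases $i=s_c$ and $j=d_c$ of (12) follow directly from the normalizations.

Put $s_0=d_0=z$. By (11) and (12), every proper nonexceptional arc of type $(c,c')$ has weight $\alpha_{s_cd_{c'}}$. If one of the two labels is 0, apply (11) first. Otherwise apply (12) twice.

*Step 3: exceptional arcs.* By Step 2, $\alpha$ differs from a uniform vector $\alpha'$ only on exceptional arcs. Take a tight tour containing $(s'_c,d'_c)$, and interchange the nodes $d_c$ and $d'_c$. The new tour is tight and has the same $\alpha'$-weight. It has the same exceptional arcs, except that $(s'_c,d'_c)$ is lost. So $\alpha$ and $\alpha'$ agree on that arc as well, and $\alpha$ is uniform. ∎

We can now state the main result.

**Theorem 4.2.** *Let $\Gamma$ be an abelian group of order $k\ge2$, let $g_0\in\Gamma\setminus\{0\}$, and let $n\ge464\sqrt k$. Label $G$ by the frame of Proposition 3.3. Then, for every positive facet $\pi$ of $P(\Gamma,g_0)$, inequality (5) defines a facet of both $P$ and $P^*$. Different $\pi$ give different facets.*

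*Proof.* The labeling exists because $116(|C|-1)+3<464\sqrt k$. Theorems 3.4(a) and 4.1 give the first assertion.

Suppose $\pi$ and $\pi'$ have the same tight tours. By Proposition 2.4(a), $\pi'y=1=\pi y$ for the count vector $y$ of every cover that is tight for $\pi$. These vectors span $\mathbb R^{\Gamma\setminus\{0\}}$, so $\pi'=\pi$. ∎

In this labeling every element of $\Gamma$ is the value of a proper arc, so all coefficients of $\pi$ appear in (5). Any labeling with this property has $n(n-1)\ge k$. In that sense the order $\sqrt k$ is best possible.

Vertices of (8) that are not positive reduce to a smaller group. The zeros of such a $\pi$ form a subgroup $\Gamma_0$ not containing $g_0$, and $\pi$ is constant on its cosets. The induced function is a positive vertex of (8) for $\Gamma/\Gamma_0$, since any convex decomposition of it would pull back to one of $\pi$. Theorem 4.2 then applies to the quotient.

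**Corollary 4.3.** *If the labeling is anchored and (I) and (II) hold, then (6) defines a facet of $\tilde P$ and of $\tilde P^*$.*

*Proof.* Both polytopes are full dimensional and $\tilde P^*\subseteq\tilde P$, so it suffices to treat $\tilde P^*$. Let $\alpha x$ be constant on the face defined by (6). By Theorem 4.1, $\alpha_{ij}=\mu\beta_{ij}+u_i+v_j$ for some $\mu,u,v$.

Every arc incident with $z$ or $z'$ has $\beta_{ij}=0$ and lies in a tight tour. Deleting it from that tour shows that $u_i+v_j=0$ on this arc. For any other arc,
$$u_i+v_j=(u_i+v_{z'})+(u_z+v_j)-(u_z+v_{z'})=0.$$
Hence $\alpha=\mu\beta$. ∎

A *mod-$k$ cut* of an integral linear system is obtained as follows. Combine its constraints with multipliers in $\frac1k\mathbb Z$, nonnegative for inequalities, so that the left side is integral. Then round the right side. No solution of the system violates such a cut by more than $(k-1)/k$.

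We use the splitting theorem of Mader [1982]. Suppose a directed multigraph is $\kappa$-arc-connected and a node $c$ has equal indegree and outdegree. Then the arcs entering $c$ can be paired with those leaving it so that $\kappa$-arc-connectivity is preserved when $c$ is deleted and each pair $(p,c),(c,q)$ is replaced by $(p,q)$.

**Theorem 4.4.** *Let $k\ge2$. Suppose that $n\ge464\sqrt k$, or that $k=2^r$ and $n\ge116r+3$. Then some mod-$k$ cut of (1), (3) and $x\ge0$ defines a facet of both $P$ and $P^*$ and has the following properties.*

(a) *It is violated by $(k-1)/k$ at a nonnegative solution of (1) and (2).*

(b) *For $k'<k$, no mod-$k'$ cut of (1), (2) and $x\ge0$ defines the same facet of $P^*$.*

*Proof.* Use the gauge (9) and the appropriate labeling from Theorem 3.4. By Theorem 4.1, (5) defines a facet of both polytopes.

The function $(k-1)\varphi$ is a nonnegative integer combination of the slacks of $x\ge0$ and (3). Its coefficient of $x_{ij}$ is congruent to $a(j)-b(i)$ modulo $k$, on tooth arcs as well as on proper arcs. Subtract the corresponding integer multiples of the equations (1). By (4), this gives
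$$(k-1)\varphi(x)=k\,h(x)+k-1$$
on the solutions of (1), where $h$ is an affine function with integer coefficients and integer constant term. Thus (5) is equivalent to $h\ge0$, which is a mod-$k$ cut.

(a) We need a nonnegative solution of (1) and (2) with $\varphi=0$. Write $e_{b(v_0)}-e_{a(v_0)}=\sum m_ff$ with rational $m_f$. Multiplying by $k$ gives a vector of $\Lambda$, so $|m_f|\le4$ in either frame. In each tooth of $f$, give the arc $(j,i)$ weight $(18+m_f)/36$ and the arc $(i,j)$ weight $(18-m_f)/36$.

Form an auxiliary digraph on $N\cup C$. It has these tooth arcs and, for each $v\in N$, the arcs $(a(v),v)$ and $(v,b(v))$. Weight the latter so that $v$ has total entering weight 1 and total leaving weight 1. The computation behind (7) shows that entering and leaving weights also agree at every label.

We claim that every nonempty proper subset $X$ of $N\cup C$ has leaving weight at least 1. Since the weights are balanced, we may replace $X$ by its complement and assume that the label 0 is not in $X$. If $X$ contains a label $c$, the path $c,d_c,0$ leaves $X$ on an arc of weight 1. Otherwise $X\subseteq N$. Then any free node in $X$, or any nonempty intersection of $X$ with a tooth, sends weight 1 out of $X$. This proves the claim.

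Multiply the weights by a common denominator $\kappa$ and split off the labels one at a time, using Mader's theorem. The resulting multigraph on $N$ is $\kappa$-arc-connected, and all its indegrees and outdegrees equal $\kappa$. So it has no loops, and its multiplicities divided by $\kappa$ form a solution $x^*$ of (1) and (2). Every new arc has value 0, and every tooth has total weight 1. Hence $\varphi(x^*)=0$ and $h(x^*)=-(k-1)/k$.

(b) Let $h'\ge0$ be a mod-$k'$ cut defining the same facet. Then $h'=\mu h$ on the solutions of (1), for some $\mu>0$. By (10), adding $\xi_c$ to $x$ increases $(k-1)\varphi$ by $k$, and so increases $h$ by 1. Since $h'$ and $\xi_c$ are integral, $\mu$ is a positive integer. Evaluating at $x^*$ gives
$$\frac{k'-1}{k'}\ \ge\ \mu\,\frac{k-1}{k}\ \ge\ \frac{k-1}k,$$
so $k'\ge k$. ∎

## 5. Relation to Earlier Work

The closest results are those of Balas [1987, 1989] on odd CAT inequalities and of Balas and Fischetti [1993] on SD inequalities. Odd CAT, comb and SD inequalities are all mod-2 cuts. See Caprara, Fischetti and Letchford [2000], who also study facet defining mod-$k$ cuts of traveling salesman polytopes. For $k\ge3$, the facets in Theorem 4.4 therefore belong to none of these three classes. We know of no earlier family of rank-one facets of $P^*$ that requires an exponentially large modulus.

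Other known facets of $P^*$ include those of Fischetti [1991], the symmetric inequalities of Queyranne and Wang [1995], and the lifted cycle inequalities of Balas and Fischetti [1999]. The facets of Theorem 4.2 are not contained in any class with bounded integer coefficients, such as the lifted cycle or clique tree inequalities.

To see this, take $\mathbb Z_k$ with $k\ge6$ even, $g_0=k/2$, and Gomory's mixed integer facet $\pi(g)=2\min(g,k-g)/k$. The frame contains the labels $1$ and $m=\lceil\sqrt k\rceil$, and (10) gives $\gamma\xi_m=m\,\gamma\xi_1\neq0$. Hence every integral form of this facet has a coefficient of absolute value at least $m/4$.

For $\Gamma=\mathbb Z_2$ we claim no new facets. Remark 3.5 and Theorem 4.1 recover Balas's facet theorems for the odd CATs whose labeling is anchored. They do not cover the other odd CATs, or SD inequalities with larger teeth.

Anchoring cannot simply be dropped from Theorem 4.1. Take the arcs $(i,i+1)$ and $(i,i+2)$ on six nodes numbered modulo 6. With two new nodes $p$ and $q$, replace $(0,1)$ by $(0,p),(q,p),(p,q),(p,1)$. This is an odd CAT on eight nodes, and for $n\ge10$ it satisfies (I) and (II) by Remark 3.5. Its inequality is
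$$x(A(H))+x_{pq}+x_{qp}\le7,\qquad H=\{0,\dots,5,p\}.$$
This is the sum of two constraints (2), and it does not define a facet of $P^*$. Such trails must also be excluded from Theorem 4.2 of Balas [1987] as it is stated there.

Several of our tools are borrowed. The validity of (5) is Gomory's subadditivity argument, applied to (1) and the slacks of (3). Determining coefficients by inserting nodes at different places in a tour is the technique behind the node lifting results of Balas and Fischetti [1993] and Naddef and Rinaldi [1993]. General results on passing between a polytope and its monotonization, as in Corollary 4.3, are given by Balas and Fischetti [1997].

## 6. Conclusion

The parity argument behind the odd CAT inequalities extends to every finite abelian group. Degree equations and disjoint 2-cycle constraints on $O(\sqrt k)$ nodes suffice to turn every positive facet of a master polyhedron of order $k$ into a common facet of $P$ and $P^*$. For anchored labelings, inequality (5) defines a facet of one of these polytopes exactly when it defines a facet of the other.

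We have not tried to minimize the numerical constants. Finding smaller labelings for particular groups, and separating the resulting inequalities, are natural next steps toward computational use.
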